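# A SHORT PROOF OF ASYMPTOTIC NORMALITY, WITH A BIAS TERM, IN THE PARTIALLY LINEAR ERRORS-IN-VARIABLES MODEL

Claude

*Autonomous unpublished manuscript*

We study the attenuation-corrected estimator of Liang, Härdle and Carroll for the slope in a partially linear model with additive measurement error. Its limit distribution is derived from one lemma, which is proved by two second moment bounds. We work under their Lipschitz, fourth moment and weight conditions, and make explicit a necessary requirement that the weights sum approximately to one. The published theorem omits a smoothing bias and is false as stated. We prove the published normal limit once this bias is subtracted, and show that the uncentered limit holds if and only if the bias is $o_P(n^{-1/2})$. For Nadaraya–Watson weights with a symmetric kernel, a regular design and a bandwidth of order $n^{-1/5}$, it suffices that one of the two regression functions has a Lipschitz derivative. Lipschitz continuity alone does not suffice.

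*Key words and phrases.* Correction for attenuation, linear smoother, measurement error, partially linear model, quadratic form, smoothing bias.

## 1. Introduction and background.

Suppose that we observe $(Y_i,W_i,T_i)$, $1\le i\le n$, where

$$Y_i=X_i^\top\beta+g(T_i)+\varepsilon_i,\qquad W_i=X_i+U_i. \tag{1}$$

Here $\beta\in\mathbb R^p$ and the function $g$ are unknown, and the measurement error $U_i$ has a known covariance matrix $\Sigma_{uu}$. Without measurement error, $\beta$ can be estimated by smoothing $Y$ and $X$ against $T$ and regressing one set of residuals on the other [Robinson (1988), Speckman (1988)]. Liang, Härdle and Carroll (1999), henceforth LHC, combined this method with the correction for attenuation. Their Theorem 3.1 asserts that the resulting estimator satisfies

$$n^{1/2}(\hat\beta_n-\beta)\to_d N(0,B^{-1}\Gamma B^{-1}), \tag{2}$$

with $B$ and $\Gamma$ as defined in Section 3. Model (1) is also treated by Cui and Li (1998) and Härdle, Liang and Gao (2000).

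The proof in LHC rests on eight lemmas. It obtains a uniform rate for the smoothed errors by truncation and Bernstein's inequality, and then treats the various cross products separately. We give a proof with one lemma, in which the only remainders are linear forms and a quadratic form in the errors. It needs no truncation, exponential inequality or uniform rate for the smoothed errors.

The statement itself needs a correction. In passing to their equation (24), LHC discard a term containing the inner product of the smoothing errors of $g$ and $E(X\mid T)$. Their Lemma A.1 bounds this inner product by $O_P(n^{3/5}\log^2n)$, whereas $o_P(n^{1/2})$ is needed, and Section 4 shows that (2) can fail under their assumptions. We therefore keep the term and determine exactly when it can be dropped. We add one hypothesis, that the weights sum approximately to one. LHC use a stronger form of it tacitly, and we show that it is necessary.

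The closest earlier argument known to us is that of Cattaneo, Jansson and Newey (2018), which extends Donald and Newey (1994). They condition on the design and split the estimator into a bias, linear terms and a quadratic term, and we borrow this decomposition. The product form of the bias is already familiar from Speckman (1988). Cattaneo, Jansson and Newey assume exactly observed covariates, bounded conditional fourth moments and a smoother that is an orthogonal projection. Under the conditions of LHC, the smoother need not be symmetric, idempotent or bounded in operator norm, and $E(\varepsilon^2\mid T)$ may be unbounded. Our observation is that two elementary bounds on the coefficients, (8) and (10) below, make all these properties unnecessary. Measurement error then requires no separate work, since it can be merged with the other errors.

Section 2 fixes the notation and Section 3 states the limit theorems. Section 4 examines the bias, and Section 5 contains closing comments. The proofs are in the Appendix, where Lemma A.1 and the proof that follows it form the whole argument for Theorem 3.1.

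## 2. Definition of the estimators.

The triples $(X_i,T_i,\varepsilon_i)$ are independent copies of $(X,T,\varepsilon)$, with $T\in[0,1]$ and $E(\varepsilon\mid X,T)=0$. Identical distribution is relaxed in Remark (ii) below. The $U_i$ are independent copies of a centered vector $U$ and are independent of the triples. Put

$$m(t)=E(X\mid T=t),\qquad V=X-m(T).$$

Let the weights $\omega_{nj}(t)$ depend on the data only through $T_1,\dots,T_n$, and let $S$ be the $n\times n$ matrix with entries $S_{ij}=\omega_{nj}(T_i)$. A tilde denotes a residual after smoothing: $\tilde x_i=x_i-\sum_jS_{ij}x_j$. For a function $\phi$, we form $\tilde\phi_i$ from the sequence $\phi(T_1),\dots,\phi(T_n)$. The estimators of $\beta$ and $\sigma^2=E\varepsilon^2$ proposed by LHC are

$$\hat\beta_n=\Delta_n^{-1}\,n^{-1}\sum_{i=1}^n\tilde W_i\tilde Y_i,\qquad\text{where }\ \Delta_n=n^{-1}\sum_{i=1}^n\tilde W_i\tilde W_i^\top-\Sigma_{uu}, \tag{3}$$

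and

$$\hat\sigma_n^2=n^{-1}\sum_{i=1}^n(\tilde Y_i-\tilde W_i^\top\hat\beta_n)^2-\hat\beta_n^\top\Sigma_{uu}\hat\beta_n .$$

The smoothing bias is governed by

$$d_n=n^{-1}\sum_{i=1}^n\tilde m_i\tilde g_i, \tag{4}$$

which is measurable with respect to $\mathcal T=\sigma(T_1,\dots,T_n)$.

## 3. Main results.

Set $b_n=n^{-4/5}$ and $c_n=n^{-1/5}\log n$.

**ASSUMPTION 1.** $E\|X\|^4<\infty$, and $B=E(VV^\top)$ is positive definite.

**ASSUMPTION 2.** The functions $g$ and $m$ are Lipschitz on $[0,1]$.

**ASSUMPTION 3.** The matrix $S$ satisfies

(i) $\max_i\sum_j|S_{ij}|=O_P(1)$,

(ii) $\max_{i,j}|S_{ij}|=O_P(b_n)$,

(iii) $\max_i\sum_j|S_{ij}|\,I(|T_i-T_j|>c_n)=O_P(c_n)$.

**ASSUMPTION 4.** $E(\varepsilon^4+\|U\|^4)<\infty$.

**ASSUMPTION 5.** The row sums $r_i=\sum_jS_{ij}$ satisfy $n^{-1}\sum_i|1-r_i|=O_P(c_n)$.

For the nonnegative weights with which LHC work, Assumptions 1–4 follow from their Assumptions 1.1–1.4. Writing $a^{\otimes2}=aa^\top$, define

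$$\Gamma=E\{(\varepsilon-U^\top\beta)V\}^{\otimes2}+E\{(UU^\top-\Sigma_{uu})\beta\}^{\otimes2}+E(UU^\top\varepsilon^2).$$

**THEOREM 3.1.** *Under Assumptions 1–5, $\Delta_n\to_PB$ and*

$$n^{1/2}(\hat\beta_n-\beta-\Delta_n^{-1}d_n)\to_dN(0,B^{-1}\Gamma B^{-1}).$$

**THEOREM 3.2.** *Under Assumptions 1–5, the limit (2) holds if and only if $n^{1/2}d_n\to_P0$.*

The same argument gives a corresponding form of the variance result of LHC.

**COROLLARY 3.3.** *Under Assumptions 1–5, if $d_n=o_P(n^{-1/4})$, then*

$$n^{1/2}\Big(\hat\sigma_n^2-\sigma^2-n^{-1}\sum_{i=1}^n\tilde g_i^2\Big)\to_dN\big(0,\operatorname{var}\{(\varepsilon-U^\top\beta)^2\}\big).$$

**REMARKS.** (i) Lemma A.1 of LHC, applied to $g\equiv1$, asserts that $\max_i|1-r_i|=O_P(c_n)$. This does not follow from their assumptions, which allow $S=0$. Assumption 5 is its averaged form. The integrated kernel weights in their equation (7), with bandwidth $h$, have $r_i=1$ when $T_i\in[h,1-h]$ and $0\le r_i\le1$ otherwise. These weights therefore satisfy Assumption 5 when $h=O(c_n)$ and $T$ has a bounded density.

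(ii) Theorems 3.1 and 3.2 extend to fixed designs and to errors with different distributions. Suppose that the triples are merely independent, with $E(X_i\mid T_i)=m(T_i)$ and $E(\varepsilon_i\mid X_i,T_i)=0$. It suffices that the $V_i$ have a common distribution, that $\sup_iE\varepsilon_i^4<\infty$, and that the average over $i\le n$ of the expressions defining $\Gamma$ converges. Its limit is then taken as $\Gamma$. The one change in the proof is given in the Appendix.

## 4. Results for the smoothing bias.

A simple example shows that $d_n$ cannot be omitted from Theorem 3.1.

**EXAMPLE.** Let $p=1$, let $T$ be uniform and let $g(t)=m(t)=t$. Smooth by averaging within $J=\lceil n^{1/5}\rceil$ equal bins. By Chebyshev's inequality, all bin counts $n_k$ are at least $n/(2J)$, except with probability at most $4J^2/n$. Hence Assumptions 3 and 5 hold.

The offsets $\tau_i$ of the $T_i$ from their bin midpoints are independent, centered and uniform, with variance $1/(12J^2)$, and they are independent of the bin labels. If $\bar\tau_k$ is their mean in bin $k$, then

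$$nd_n=\sum_i\tau_i^2-\sum_kn_k\bar\tau_k^2 .$$

The last sum has expectation at most $1/(12J)$, so $12J^2d_n\to_P1$. By Theorem 3.1, for any errors satisfying Assumptions 1 and 4,

$$n^{2/5}(\hat\beta_n-\beta)\to_P1/(12B),$$

which contradicts (2).

Next, Assumption 5 excludes no weighting scheme for which (2) is valid throughout the class of models considered by LHC.

**PROPOSITION 4.1.** *Let the design and weights satisfy Assumption 3. Take $p=1$, $U=0$ and $X=1+V$, where $V$ and $\varepsilon$ are standard normal and $V,\varepsilon,T$ are independent. If $\hat\beta_n-\beta=O_P(n^{-1/2})$ both for $g\equiv0$ and for $g\equiv1$, then Assumption 5 holds.*

Finally, consider kernel weights with a bandwidth of the usual order. Part (a) below is a version of Speckman's (1988) finding that undersmoothing is unnecessary. Part (b) shows that symmetry of the kernel does not rescue (2) for Lipschitz functions.

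**PROPOSITION 4.2.** *Let Assumptions 1, 2 and 4 hold, and let $T$ have a positive Lipschitz density $f$ on $[0,1]$. Let $K$ be a bounded symmetric density, supported in $[-1,1]$ and bounded away from zero near the origin. Take $h\asymp n^{-1/5}$ and*

$$\omega_{nj}(t)=K\{(T_j-t)/h\}\Big/\sum_{k=1}^nK\{(T_k-t)/h\}.$$

*Then Assumptions 3 and 5 hold. Moreover:*

(a) *If $g$ or $m$ has a Lipschitz derivative, then $d_n=O_P(n^{-3/5})$ and (2) holds.*

(b) *If $p=1$, $f\equiv1$, $K=1/2$ on $[-1,1]$, and $g$ and $m$ both equal the Lipschitz function*

$$\sum_{k\ge1}k^{-2}2^{-k}\cos(2^{k+1}\pi t), \tag{5}$$

*then $n^{1/2}(\hat\beta_n-\beta)\to_P\infty$.*

## 5. Discussion.

The particular rates $b_n$ and $c_n$ play a small part in the proof. Suppose that the column sums also satisfy $\max_j\sum_i|S_{ij}|=O_P(1)$. In the notation of Lemma A.1, we then have $\max_{i,j}|A_{ij}|=O_P(b_n)$ and $\|u\|_\infty=O_P(1)$. The same proof therefore gives Theorems 3.1 and 3.2 with any $b_n=o(n^{-1/2})$ and $c_n=o(1)$ in Assumptions 3 and 5.

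If the rows also sum to one, (9) gives $d_n=O_P(c_n^2)$. For such weights, (2) holds for all Lipschitz $g$ and $m$ once $c_n=o(n^{-1/4})$. Thus the published limit can be recovered by undersmoothing, as well as by the extra smoothness in Proposition 4.2(a).

## APPENDIX

The lemma says that, up to $o_P(n^{1/2})$, an inner product of residuals is the inner product of the errors plus that of the smoothing biases. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms on $\mathbb R^n$, and $C$ for positive constants.

**LEMMA A.1.** *Let Assumptions 3 and 5 hold. Let $x_i=\phi(T_i)+\xi_i$ and $y_i=\psi(T_i)+\eta_i$, where $\phi$ and $\psi$ are real Lipschitz functions. Suppose that the triples $(T_i,\xi_i,\eta_i)$ are independent, that $E(\xi_i\mid T_i)=E(\eta_i\mid T_i)=0$, and that $\sup_iE(\xi_i^4+\eta_i^4)<\infty$. Then*

$$\sum_i\tilde x_i\tilde y_i=\sum_i\xi_i\eta_i+\sum_i\tilde\phi_i\tilde\psi_i+o_P(n^{1/2}),\qquad\sum_i\tilde\phi_i\tilde\psi_i=o_P(n). \tag{6}$$

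**PROOF.** Put $M=(I-S)^\top(I-S)=I+A$, and identify $\phi$ and $\psi$ with their vectors of values at the design points. Then

$$\sum_i\tilde x_i\tilde y_i=x^\top My=\xi^\top\eta+\tilde\phi^\top\tilde\psi+\xi^\top A\eta+(M\phi)^\top\eta+(M\psi)^\top\xi. \tag{7}$$

By the conditional Chebyshev inequality, it is enough to show that each of the last three terms has second moment $o_P(n)$ given $\mathcal T$.

*The quadratic form.* Since $A=S^\top S-S-S^\top$, Assumption 3(ii) gives

$$\max_{i,j}|A_{ij}|=O_P(nb_n^2+b_n)=o_P(n^{-1/2}). \tag{8}$$

Now $E(\xi_i\eta_j\xi_k\eta_l\mid\mathcal T)=0$ whenever some index occurs exactly once. At most $3n^2$ quadruples remain, and $E|\xi_i\eta_j\xi_k\eta_l|\le C$ for each. By Markov's inequality,

$$E\{(\xi^\top A\eta)^2\mid\mathcal T\}\le\max_{i,j}A_{ij}^2\cdot O_P(n^2)=o_P(n).$$

*The linear forms.* Splitting the sum over $j$ at $|T_i-T_j|=c_n$ and using Assumption 3(i) and (iii), we have, uniformly in $i$,

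$$\tilde\phi_i=(1-r_i)\phi(T_i)+\sum_jS_{ij}\{\phi(T_i)-\phi(T_j)\}=(1-r_i)\phi(T_i)+O_P(c_n). \tag{9}$$

Thus $\|\tilde\phi\|_\infty=O_P(1)$ and, by Assumption 5, $\|\tilde\phi\|_1=O_P(nc_n)$. The same holds for $\psi$, which proves the second claim in (6). For $u=M\phi=\tilde\phi-S^\top\tilde\phi$, Assumption 3(i) and (ii) give, respectively,

$$\|u\|_1=O_P(nc_n),\qquad\|u\|_\infty=O_P(1+b_nnc_n)=O_P(\log n).$$

Consequently,

$$\sum_iu_i^4\le\|u\|_\infty^3\|u\|_1=o_P(n). \tag{10}$$

By the Cauchy–Schwarz inequality,

$$E\{(u^\top\eta)^2\mid\mathcal T\}=\sum_iu_i^2E(\eta_i^2\mid T_i)\le\Big\{\sum_iu_i^4\Big\}^{1/2}\Big\{\sum_iE(\eta_i^4\mid T_i)\Big\}^{1/2}=o_P(n).$$

Interchanging $x$ and $y$ gives the bound for $(M\psi)^\top\xi$. $\square$

**PROOF OF THEOREM 3.1.** Put $Z_i=V_i+U_i$ and $e_i=\varepsilon_i-U_i^\top\beta$, so that

$$W_i=m(T_i)+Z_i,\qquad Y_i-W_i^\top\beta=g(T_i)+e_i .$$

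Both $Z_i$ and $e_i$ are centered given $T_i$ and have finite fourth moments. Lemma A.1, applied to pairs of coordinates of $W_i$, and the law of large numbers give

$$\Delta_n=n^{-1}\sum_iZ_iZ_i^\top-\Sigma_{uu}+o_P(1)\to_PB.$$

In particular, $\Delta_n$ is invertible with probability tending to one. Applied to each coordinate of $W_i$ and to $Y_i-W_i^\top\beta$, the lemma gives

$$\begin{aligned}n^{1/2}\Delta_n(\hat\beta_n-\beta)&=n^{-1/2}\sum_i\{\tilde W_i(\tilde Y_i-\tilde W_i^\top\beta)+\Sigma_{uu}\beta\}\\&=n^{-1/2}\sum_i\zeta_i+n^{1/2}d_n+o_P(1),\end{aligned} \tag{11}$$

where

$$\zeta_i=Z_ie_i+\Sigma_{uu}\beta=V_i(\varepsilon_i-U_i^\top\beta)-(U_iU_i^\top-\Sigma_{uu})\beta+U_i\varepsilon_i .$$

These three summands are square integrable and centered given $T_i$. They are mutually uncorrelated, because $U$ is independent of $(V,\varepsilon)$ and each of $U$, $V$, $\varepsilon$ and $V\varepsilon$ has mean zero. Hence $\operatorname{cov}(\zeta_i)=\Gamma$. The central limit theorem and Slutsky's lemma finish the proof. $\square$

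**PROOF OF THEOREM 3.2.** Sufficiency follows from Theorem 3.1. Conversely, put $L_n=n^{-1/2}\sum_i\zeta_i$. If (2) holds, then (11) gives $L_n+n^{1/2}d_n\to_dN(0,\Gamma)$. Fix $s\in\mathbb R^p$ and set

$$\chi=\exp(-s^\top\Gamma s/2),\qquad\chi_n=E\{\exp(\mathrm is^\top L_n)\mid\mathcal T\}.$$

We use the two-copy device of Hoeffding (1952). Given $\mathcal T$, draw an independent copy $(\zeta_i')$ of $(\zeta_i)$, with normalized sum $L_n'$. The differences $\zeta_i-\zeta_i'$ are independent and centered, and they have covariance $2\Gamma$ because $E(\zeta_i\mid T_i)=0$. By the central limit theorem,

$$E\chi_n\to\chi,\qquad E|\chi_n|^2=E\exp\{\mathrm is^\top(L_n-L_n')\}\to\chi^2.$$

Therefore $E|\chi_n-\chi|^2\to0$. Since $d_n$ is $\mathcal T$-measurable,

$$E\exp\{\mathrm is^\top(L_n+n^{1/2}d_n)\}=\chi\,E\exp(\mathrm in^{1/2}s^\top d_n)+o(1).$$

The left side tends to $\chi>0$. The characteristic function of $n^{1/2}d_n$ thus tends to one at every $s$, and $n^{1/2}d_n\to_P0$. $\square$

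**PROOF OF COROLLARY 3.3.** The quadratic function $Q(b)=n^{-1}\sum_i(\tilde Y_i-\tilde W_i^\top b)^2-b^\top\Sigma_{uu}b$ is stationary at $\hat\beta_n$. Theorem 3.1 gives $\hat\beta_n-\beta=o_P(n^{-1/4})$, so

$$\hat\sigma_n^2=Q(\beta)-(\hat\beta_n-\beta)^\top\Delta_n(\hat\beta_n-\beta)=Q(\beta)+o_P(n^{-1/2}).$$

By Lemma A.1,

$$Q(\beta)=n^{-1}\sum_i(e_i^2-\beta^\top\Sigma_{uu}\beta)+n^{-1}\sum_i\tilde g_i^2+o_P(n^{-1/2}).$$

The terms of the first sum have mean $\sigma^2$, and the central limit theorem applies. $\square$

**PROOF OF REMARK (ii).** Lemma A.1 does not require identical distributions, and the $Z_i$ are still independent and identically distributed. For any event $F$,

$$E(\|Z_i\|^2e_i^2I_F)\le C\{E(\|Z_i\|^4I_F)\}^{1/2}.$$

Hence the $\|\zeta_i\|^2$, and also the $\|\zeta_i-\zeta_i'\|^2$, are uniformly integrable. Lindeberg's condition follows, and his central limit theorem replaces the classical one in the proofs of both theorems. $\square$

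**PROOF OF PROPOSITION 4.1.** Let $\mathbf 1$, $\mathbf X$ and $\mathbf V$ be the vectors with entries $1$, $X_i$ and $V_i$. Put $q=\mathbf 1^\top M\mathbf 1=\sum_i(1-r_i)^2$, which is $O_P(n)$ by Assumption 3(i). The bound (8) uses only Assumption 3(ii). It shows that $\operatorname{tr}M=O_P(n)$ and that the largest eigenvalue of $M$ is at most $1+n\max_{i,j}|A_{ij}|=O_P(n^{2/5})$. Hence

$$E(\mathbf X^\top M\mathbf X\mid\mathcal T)=q+\operatorname{tr}M=O_P(n),$$

$$E\{(\mathbf V^\top M\mathbf 1)^2\mid\mathcal T\}=\mathbf 1^\top M^2\mathbf 1\le O_P(n^{2/5})\,q.$$

Realize the two models with the same covariates and errors. Their estimators differ by $\mathbf X^\top M\mathbf 1/\mathbf X^\top M\mathbf X$, which is $O_P(n^{-1/2})$ by hypothesis. Thus $q+\mathbf V^\top M\mathbf 1=O_P(n^{1/2})$, and

$$q\le O_P(n^{1/2})+O_P(n^{1/5})q^{1/2}\le O_P(n^{1/2})+q/2.$$

It follows that $n^{-1}\sum_i|1-r_i|\le(q/n)^{1/2}=O_P(n^{-1/4})=o_P(c_n)$. $\square$

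**PROOF OF PROPOSITION 4.2.** Choose $\kappa>0$ with $K\ge\kappa$ on $[-\kappa,\kappa]$, and divide $[0,1]$ into $\lceil1/(\kappa h)\rceil$ equal cells. By Chebyshev's inequality, every cell count lies between one half and three halves of its mean, except with probability $O\{1/(nh^2)\}=o(1)$. On this event,

$$D_i=\sum_kK\{(T_k-T_i)/h\}\asymp nh\quad\text{uniformly in }i.$$

This gives Assumption 3(ii). The other weight conditions hold because the weights are nonnegative, sum to one and vanish at distances exceeding $h=o(c_n)$.

Let $\psi$ be $g$ or a coordinate of $m$. Then $\max_i|\tilde\psi_i|\le Ch$. Extending $f$ by zero, define

$$\rho(t)=\int K(v)\{\psi(t)-\psi(t+hv)\}f(t+hv)\,dv,$$

so that $|\rho|\le Ch$. Given $T_i$, the variable $D_i\tilde\psi_i$ is a sum of $n-1$ independent terms, each with mean $h\rho(T_i)$ and second moment $O(h^3)$. Therefore

$$\tilde\psi_i=\frac{(n-1)h}{D_i}\{\rho(T_i)+R_i\},\qquad ER_i^2=O(h/n)=O(h^6). \tag{12}$$

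(a) If $\psi'$ is Lipschitz, Taylor's formula and the symmetry of $K$ give $\rho=O(h^2)$ uniformly on $[h,1-h]$. The rest of $[0,1]$ has probability $O(h)$, so $E|\rho(T)|=O(h^2)$. By (12), $n^{-1}\sum_i|\tilde\psi_i|=O_P(h^2)$. The other factor in (4) is uniformly $O(h)$. Hence $d_n=O_P(h^3)$, and Theorem 3.1 gives (2).

(b) The function (5) has Lipschitz constant at most $2\pi\sum_kk^{-2}$. For $h<1/4$ and $t\in[1/4,3/4]$,

$$\rho(t)=\sum_{k\ge1}k^{-2}2^{-k}\Big\{1-\frac{\sin(2^{k+1}\pi h)}{2^{k+1}\pi h}\Big\}\cos(2^{k+1}\pi t).$$

The cosines are orthogonal on this interval, each with squared norm $1/4$. Keeping only the term with $1\le2^kh<2$ gives $E\rho^2(T)\ge h^2/(C\log^4n)$. Also,

$$n^{-1}\sum_i\rho^2(T_i)=E\rho^2(T)+O_P(h^2n^{-1/2}),\qquad n^{-1}\sum_iR_i^2=O_P(h^6).$$

Since $(\rho+R)^2\ge\rho^2/2-R^2$, equation (12) shows that, with probability tending to one,

$$d_n=n^{-1}\sum_i\tilde g_i^2\ge h^2/(C\log^4n).$$

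Thus $n^{1/2}d_n\to_P\infty$, and the claim follows from Theorem 3.1. $\square$
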